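# Hausdorff Stability of Metrically Regular Stochastic Generalized Equations without Convexity, up to a Sharp Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhang, Lin, and Zhang bounded the Hausdorff distance between the solution sets of a stochastic generalized equation and its perturbation, assuming metric regularity and a convex-valued inverse. We remove convexity by admitting a small residual, and we determine how small this residual can be for sample average approximation. Suppose that the solutions are interior to a compact convex subset of $\mathbb R^n$, the regularity modulus is at most $\gamma$, and the centered integrand is $L$-Lipschitz with $\gamma L>1$. Then, almost surely for large sample sizes $N$, a Hausdorff bound holds with residual $e^{-cN}$ whenever $0<c<I(1/(\gamma L))/n$. Here $I$ is the rate function of a fair coin. For $n\ge2$ and every $c$ above this threshold, we construct a problem, with sufficiently many equations, that almost surely has no such approximate solution along a subsequence of sample sizes. For $\alpha$-Hölder integrands, $0<\alpha<1$, the sharp worst-case order of the residual is $(\log N/N)^{1/(2-2\alpha)}$.

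## 1. Introduction

We study the stochastic generalized equation (SGE)

$$0\in\Psi_P(x):=\mathbb E_P[F(x,\xi)]+\mathcal G(x),\qquad x\in\mathcal X, \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex, $F:\mathbb R^n\times\Xi\to\mathbb R^m$, the random vector $\xi$ has law $P$, and $\mathcal G:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph. The model includes stochastic variational inequalities and stationarity systems [2, 3]. For a perturbed measure $Q$ and a tolerance $\eta\ge0$, put

$$S_\eta(Q):=\{x\in\mathcal X: d(0,\Psi_Q(x))\le\eta\},\qquad S(Q):=S_0(Q).$$

The main example is the empirical measure $P_N$ of $N$ independent samples, which gives the sample average approximation (SAA).

Liu, Römisch, and Xu [4] estimated the distance from perturbed solutions to $S(P)$, and Le [5] proved one-sided stability under weak convergence of measures. Liu, Zhang, Lin, and Zhang [1, Theorem 8(iii)] obtained the two-sided bound

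$$\mathbb H(S(Q),S(P))\le\widehat L\,\mathcal D(Q,P), \tag{2}$$

where $\mathcal D$ is the uniform distance between the expectations. They assume that $\Psi_P$ is metrically regular on $S(P)$ and that $\Psi_P^{-1}$ is convex-valued, so that the selection theorem of [6] applies.

Convexity can be avoided under other additional hypotheses. For smooth variational inequalities over $C^2$-cone reducible sets, metric regularity implies strong regularity [7]. The Lyusternik–Graves theorem [8] covers perturbations with a small Lipschitz constant, and Tian and Royset [9] give conditions under which sampling errors have this property. They also show that it fails for general Lipschitz integrands [10]. Finally, one can relax the perturbed problem [11, 12]. A tolerance as large as the perturbation, typically of order $N^{-1/2}$, trivially keeps all true solutions.

We assume metric regularity alone, with $S(P)\subset\operatorname{int}\mathcal X$, and find the tolerance that is actually needed. Write

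$$I(s):=\tfrac{1+s}{2}\log(1+s)+\tfrac{1-s}{2}\log(1-s),\qquad 0\le s\le1.$$

Our results are the following.

(a) Theorem 5 gives a Hausdorff bound for $S_\eta(Q)$ whenever a small perturbation is contractive at distances above a multiple of $\eta$. It also recovers (2), with the optimal constant, under a hypothesis weaker than convexity.

(b) For regularity modulus at most $\gamma$ and an $L$-Lipschitz centered integrand with $\gamma L>1$, the SAA needs only the tolerance $e^{-cN}$, for any $0<c<I(1/(\gamma L))/n$ (Theorem 8).

(c) For $n\ge2$, no larger threshold is valid for all $m$ (Theorem 12). Consequently, a tolerance sequence works for all Lipschitz problems exactly when it is subexponential (Corollary 13). In particular, convexity cannot simply be deleted from (2), even for the SAA.

(d) For $\alpha$-Hölder integrands, the sharp worst-case order is $(\log N/N)^{1/(2-2\alpha)}$ (Theorems 8 and 14).

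The upper bounds combine the classical iteration of [8, 13], stopped early as in inexact schemes [14], with standard covering estimates. The lower bounds use bumps with random coefficients, as in [10], and a variant of the classical multifunctions without fixed points [15]. The main new step is to force every candidate solution into a bump where the sample is unrepresentative, at the optimal exponential scale. It uses random coding [16] and the fact, familiar from adaptive data analysis [17], that a precise empirical mean can disclose the sample.

Section 2 collects preliminaries, Section 3 proves the results, and Section 4 treats stochastic conic programming.

## 2. Preliminaries

*2.1. Notation.* Norms are Euclidean unless indicated, $\mathcal B(x,r)$ is a closed ball, and $d(x,\emptyset)=\infty$. We write

$$\mathbb D(A,C)=\sup_{x\in A}d(x,C),\qquad \mathbb H(A,C)=\max\{\mathbb D(A,C),\mathbb D(C,A)\}.$$

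Lipschitz continuity of a multifunction refers to $\mathbb H$. We set $\Psi_Q(x)=\emptyset$ outside $\mathcal X$, and

$$g_Q(x):=\mathbb E_Q[F(x,\xi)]-\mathbb E_P[F(x,\xi)],\qquad \widetilde F(x,\xi):=F(x,\xi)-\mathbb E_P[F(x,\xi)].$$

*2.2. Basic Concepts and Results.*

**Definition 1.** A multifunction $\Psi$ is *metrically regular* at $\bar x\in\Psi^{-1}(0)$ for $0$ if, for some $\gamma>0$,

$$d(x,\Psi^{-1}(q))\le\gamma\, d(q,\Psi(x)) \tag{3}$$

for all $(x,q)$ near $(\bar x,0)$. The infimum of such $\gamma$ is the *modulus* of regularity.

If $\Psi^{-1}$ has nonempty values and is $\gamma$-Lipschitz, then (3) holds for all $x$ and $q$.

We use two standard estimates. If $Y_1,\dots,Y_N\in[-1,1]$ are independent and centered, then $\mathbb E e^{tY_i}\le\cosh t$, and Chernoff's bound gives

$$\operatorname{Prob}\Big\{\sum Y_i\ge sN\Big\}\le e^{-NI(s)},\qquad 0\le s<1. \tag{4}$$

If the $Y_i$ are fair signs, $|t|\le N$, and $t\equiv N\pmod 2$, then [16, Chapter 11]

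$$\operatorname{Prob}\Big\{\sum Y_i=t\Big\}\ge (N+1)^{-1}e^{-NI(|t|/N)}. \tag{5}$$

*2.3. Pseudometrics.* Besides the pseudometric $\mathcal D$ of [1], we use its restriction to $S(P)$ and a Lipschitz pseudometric at resolution $r\ge0$:

$$\mathcal D(Q,P):=\sup_{x\in\mathcal X}\|g_Q(x)\|,\qquad \mathcal D_0(Q,P):=\sup_{x\in S(P)}\|g_Q(x)\|,$$

$$\mathcal L_r(Q,P):=\sup_{x\ne x'\in\mathcal X}\frac{\|g_Q(x)-g_Q(x')\|}{\max\{\|x-x'\|,r\}}.$$

Note that $\mathcal D_0\le\mathcal D$ and that $\mathcal L_r$ is nonincreasing in $r$.

## 3. Main Results

**Assumption 2.**

(a) $F$ is continuous in $x$ and measurable in $\xi$, and $\sup_{x\in\mathcal X}\|F(x,\xi)\|$ is integrable for the measures considered.

(b) $\emptyset\ne S(P)\subset\operatorname{int}\mathcal X$, and $\Psi_P$ is metrically regular at every point of $S(P)$ for $0$.

The interior condition is also used in the proof of [1, Theorem 8(iii)], where $g_Q$ must be controlled on balls around the solutions. By (a), each $g_Q$ is continuous and each $\Psi_Q$ has closed graph. Thus $S(P)$ is compact, and the supremum $\gamma_P$ of the moduli on $S(P)$ is finite.

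### 3.1. Existence of Solutions to the Perturbed SGE

**Lemma 3.** *Under Assumption 2, for every $\gamma>\gamma_P$ there is $a>0$ such that:*

(i) *if $d(x,S(P))\le a$ and $\|q\|\le a$, then $x\in\mathcal X$ and (3) holds for $\Psi_P$;*

(ii) *if $d(0,\Psi_P(x))\le a$, then $d(x,S(P))\le\gamma\, d(0,\Psi_P(x))$.*

*Proof.* A finite cover of $S(P)$ by the neighborhoods in Definition 1 gives (i) for some $a_0>0$. By compactness and closedness of the graph, there is $a\in(0,a_0]$ such that $d(0,\Psi_P(x))\le a$ implies $d(x,S(P))\le a_0$. Now apply (3) with $q=0$. ∎

Given $\gamma$, put $\delta:=a/\max\{1,\gamma\}$. Exact solutions will be obtained under the following condition.

**(U)** There is $\rho>0$ such that every $\bar x\in S(P)$ has a unique nearest point in $\Psi_P^{-1}(q)$ whenever $\|q\|\le\rho$.

Under Assumption 2, condition (U) holds if $\Psi_P^{-1}$ is convex-valued. It also holds if the values have uniformly positive reach, or if $\Psi_P^{-1}$ is locally single-valued at each solution.

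**Theorem 4.** *Let Assumption 2 hold, $\gamma>\gamma_P$, and $\bar x\in S(P)$.*

(i) *If $\eta\ge0$, $\gamma\mathcal L_{\gamma\eta}(Q,P)\le\beta<1$, and $\mathcal D(Q,P)\le(1-\beta)\delta$, then*

$$d(\bar x,S_\eta(Q))\le\frac{\gamma\|g_Q(\bar x)\|}{1-\beta}.$$

(ii) *If (U) holds and $\mathcal D(Q,P)\le\min\{\delta,\rho\}$, then $d(\bar x,S(Q))\le\gamma\mathcal D(Q,P)$.*

*Proof.* (i) Start with $x_0=\bar x$ and $q_0=0$. Given $q_j\in\Psi_P(x_j)$, put $e_j=\|q_j+g_Q(x_j)\|$. If $e_j\le\eta$, then $x_j\in S_\eta(Q)$ and we stop.

Otherwise put $q_{j+1}=-g_Q(x_j)$. By Lemma 3(i), choose $x_{j+1}\in\Psi_P^{-1}(q_{j+1})$ with $\|x_{j+1}-x_j\|\le\gamma e_j$. Then

$$e_{j+1}=\|g_Q(x_{j+1})-g_Q(x_j)\|\le\mathcal L_{\gamma\eta}(Q,P)\max\{\gamma e_j,\gamma\eta\}\le\beta e_j.$$

By induction, all iterates stay within $\gamma e_0/(1-\beta)\le a$ of $\bar x$, so the lemma applies at every step. If the process never stops, then $\eta=0$, and $x_j$ converges to a point of $S(Q)$.

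(ii) For $\|q\|\le\mathcal D(Q,P)$, let $\pi(q)$ be the point of $\Psi_P^{-1}(q)$ nearest to $\bar x$. Then $\|\pi(q)-\bar x\|\le\gamma\|q\|\le a$.

If $q_j\to q$, Lemma 3(i) at $\pi(q)$ gives $\limsup\|\pi(q_j)-\bar x\|\le\|\pi(q)-\bar x\|$. Every cluster point of $\pi(q_j)$ is therefore a nearest point in $\Psi_P^{-1}(q)$, so $\pi$ is continuous.

As in [1], Brouwer's theorem now gives a fixed point of $x\mapsto\pi(-g_Q(x))$ in $\mathcal B(\bar x,\gamma\mathcal D(Q,P))$. This point lies in $S(Q)$. ∎

### 3.2. Stability of the SGE

**Theorem 5.** *Let Assumption 2 hold and $\gamma>\gamma_P$.*

(i) *If $\eta\ge0$, $\gamma\mathcal L_{\gamma\eta}(Q,P)\le\beta<1$, and $\mathcal D(Q,P)+\eta\le(1-\beta)\delta$, then*

$$\mathbb H(S_\eta(Q),S(P))\le\frac{\gamma}{1-\beta}\big(\mathcal D_0(Q,P)+\eta\big). \tag{6}$$

(ii) *If (U) holds and $\mathcal D(Q,P)\le\min\{\delta,\rho\}$, then $\mathbb H(S(Q),S(P))\le\gamma\mathcal D(Q,P)$.*

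*Proof.* Theorem 4 bounds the deviation of $S(P)$ from the perturbed set. Conversely, let $x\in S_\eta(Q)$, and let $\bar x$ be a nearest point of $S(P)$. Lemma 3(ii) gives

$$t:=\|x-\bar x\|\le\gamma(\eta+\|g_Q(x)\|).$$

With $\eta=0$ this proves (ii).

In (i), either $t\le\gamma\eta$, or $\|g_Q(x)\|\le\mathcal D_0(Q,P)+\beta t/\gamma$. Both cases give $t\le\gamma(\mathcal D_0(Q,P)+\eta)/(1-\beta)$. ∎

*Remark 6.* Part (ii) contains (2). The constant $\gamma_P$ cannot be lowered in general. Indeed, for $F(x,\xi)=x/\gamma-\xi$ and $\mathcal G\equiv\{0\}$, the left side of (6) equals $\gamma(\mathcal D_0+\eta)$ when $\mathcal D_0+\eta$ is small.

### 3.3. Stability under Empirical Measures

Consider the condition

$$\|\widetilde F(x,\xi)-\widetilde F(x',\xi)\|\le L\|x-x'\|^\alpha\qquad(x,x'\in\mathcal X,\ \xi\in\Xi). \tag{7}$$

**Lemma 7.** *Let (7) hold and $\theta>0$. The following bounds hold for $0<r\le1$, with $C$ independent of $r$ and $N$.*

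(i) *If $\alpha=1$ and $0<s<\min\{1,\theta/L\}$, then*
$$\operatorname{Prob}\{\mathcal L_r(P_N,P)>\theta\}\le Cr^{-n}e^{-NI(s)}.$$

(ii) *If $0<\alpha<1$, then*
$$\operatorname{Prob}\{\mathcal L_r(P_N,P)>\theta\}\le Cr^{-2n/\alpha}e^{-Nr^{2-2\alpha}/C}.$$

*Proof.* Write $g=g_{P_N}$; it also satisfies the bound in (7). A segment longer than $2r$ can be cut into pieces with lengths in $[r,2r]$. Since $\mathcal X$ is convex, it suffices to control pairs with $\|x-x'\|\le2r$.

(i) Fix $\varepsilon\in(0,1/2)$ with

$$sL\frac{1+2\varepsilon}{1-\varepsilon}+2L\varepsilon\le\theta.$$

Take a maximal $\varepsilon r$-separated subset of $\mathcal X$ and a finite $\varepsilon$-net of the unit sphere of $\mathbb R^m$. The first set has $O(r^{-n})$ pairs $z,z'$ at distance at most $3r$. By (4), outside an event of probability at most $Cr^{-n}e^{-NI(s)}$,

$$\langle e,g(z)-g(z')\rangle\le sL\|z-z'\|$$

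for all these pairs and all $e$ in the net. Approximating $x,x'$ by such a pair yields

$$\|g(x)-g(x')\|\le\frac{sL}{1-\varepsilon}(\|x-x'\|+2\varepsilon r)+2L\varepsilon r\le\theta\max\{\|x-x'\|,r\}.$$

(ii) Use a net of mesh $\varepsilon r^{1/\alpha}$, where $\varepsilon\le1/2$ and $4L\varepsilon^\alpha\le\theta$. It has $O(r^{-2n/\alpha})$ pairs. For a pair at distance at most $3r$, Hoeffding's inequality in each coordinate gives

$$\operatorname{Prob}\{\|g(z)-g(z')\|>\theta r/2\}\le2m\exp\Big(-\frac{N\theta^2r^2}{8mL^2(3r)^{2\alpha}}\Big).$$

Passing from $z,z'$ to $x,x'$ adds at most $\theta r/2$. ∎

For a deterministic positive sequence $\eta_N\to0$, we consider the estimate

$$\mathbb H(S_{\eta_N}(P_N),S(P))\le\widehat L\big(\mathcal D_0(P_N,P)+\eta_N\big)\quad\text{a.s. for all large }N. \tag{8}$$

**Theorem 8.** *Let Assumption 2 hold.*

(i) *Suppose that $\gamma_P\le\gamma$, that (7) holds with $\alpha=1$, and that $\gamma L>1$. If $\eta_N\ge e^{-cN}$ with*

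$$0<c<\frac1n\,I\Big(\frac1{\gamma L}\Big),$$

*then (8) holds with a deterministic constant $\widehat L$.*

(ii) *Suppose that $F(\cdot,\xi)$ is Lipschitz on $\mathcal X$ with a $P$-integrable modulus $\ell(\xi)$. If $N^{-1}\log\eta_N\to0$, then (8) holds for every $\widehat L>\gamma_P$.*

(iii) *Suppose that (7) holds with $0<\alpha<1$. For every $\widehat L>\gamma_P$ there is $C_1$ such that (8) holds whenever $\eta_N\ge C_1(\log N/N)^{1/(2-2\alpha)}$.*

*Proof.* By the uniform law of large numbers [3, Theorem 7.48], $\mathcal D(P_N,P)\to0$ almost surely. It remains to verify the condition on $\mathcal L$ in Theorem 5(i).

(i) Choose $s<1/(\gamma L)$ with $I(s)>nc$. Then choose $\theta>sL$ and $\gamma'>\gamma$ with $\beta:=\gamma'\theta<1$. For $r=\gamma'e^{-cN}$, the probabilities in Lemma 7(i) are $O(e^{-N(I(s)-nc)})$. The Borel–Cantelli lemma gives (8) with $\widehat L=\gamma'/(1-\beta)$.

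(ii) Fix $\gamma'>\gamma_P$ and split $F$ according to whether $\ell\le M$ or $\ell>M$. The first part satisfies (7) with $L=2M$ and $\alpha=1$. Since $\eta_N$ is subexponential, Lemma 7(i) shows that its contribution to $\mathcal L_{\gamma'\eta_N}$ tends to zero almost surely.

The second part contributes at most

$$(\mathbb E_{P_N}+\mathbb E_P)[\ell\mathbf 1_{\ell>M}]\longrightarrow2\,\mathbb E_P[\ell\mathbf 1_{\ell>M}].$$

Letting $M\to\infty$ gives $\mathcal L_{\gamma'\eta_N}(P_N,P)\to0$ almost surely. Thus $\beta$ and $\gamma'-\gamma_P$ may be taken arbitrarily small.

(iii) Choose $\gamma'>\gamma_P$ and $\theta\in(0,1/\gamma')$ with $\gamma'/(1-\gamma'\theta)\le\widehat L$. For $r=\gamma'C_1(\log N/N)^{1/(2-2\alpha)}$ with $C_1$ large, the probabilities in Lemma 7(ii) are summable. ∎

*Remark 9.* If the Lipschitz or Hölder modulus and one value $F(x_0,\xi)$, $x_0\in\mathcal X$, are square integrable, then $\mathcal D_0(P_N,P)=O_p(N^{-1/2})$ by the bracketing central limit theorem [18, Theorem 19.5]. The smallest tolerances in Theorem 8 are negligible at this scale.

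If $\mathcal L_0(P_N,P)\to0$, Theorem 5(i) allows $\eta=0$. This is the classical case, and it includes continuously differentiable integrands with dominated derivatives. Theorem 12 shows that differentiability with a bounded derivative is not enough.

### 3.4. Optimality of the Tolerance

Let $n\ge2$. For $v\in\mathbb R^n$, put $\vartheta(v)=\min\{(\|v\|-1)_+,\pi/2\}$ and

$$A(v):=\{w\in\mathbb R^n:\|w\|=1,\ \langle w,v\rangle\le\|v\|\cos\vartheta(v)\}.$$

This is the unit sphere when $\|v\|\le1$, and the hemisphere opposite to $v$ when $\|v\|\ge3$.

Choose a smooth function $\zeta:[0,\infty)\to[0,4]$ with $|\zeta'|\le1$ such that $\zeta(t)=t$ on $[0,3]$, $\zeta\ge3$ on $[3,6]$, and $\zeta=0$ on $[10,\infty)$. Then

$$\psi(y):=\zeta(\|y\|)\,y/\|y\|,\qquad\psi(0):=0,$$

is smooth, $1$-Lipschitz, bounded by $4$, and supported in $\mathcal B(0,10)$.

**Lemma 10.** *The multifunction $A$ is $3$-Lipschitz. For $\lambda\ge1$, $0<\sigma\le1$, and all $y$,*

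$$d\big(y,\ \psi(y)+\sigma A(\lambda\psi(y))\big)\ge\sigma. \tag{9}$$

*Proof.* Let $w\in A(v)$. If $\|v'\|\le1$, then $w\in A(v')$. Otherwise, rotating $w$ away from $v'$ through the angle $(\vartheta(v')-\angle(w,v'))_+$ brings it into $A(v')$.

If $\|v\|\le1$, this angle is at most $\vartheta(v')\le\|v-v'\|$. If $\|v\|>1$, it is at most

$$|\vartheta(v')-\vartheta(v)|+\angle(v,v')\le(1+\pi/2)\|v-v'\|.$$

For (9), there are three cases.

- If $\|y\|\le3$, then $y-\psi(y)=0$.
- If $3\le\|y\|\le6$, then $\langle y-\psi(y),w\rangle\le0$ for all $w\in A(\lambda\psi(y))$.
- If $\|y\|\ge6$, then $\|y-\psi(y)\|\ge2$.

In each case $\|y-\psi(y)-\sigma w\|\ge\sigma$. ∎

Next fix $\kappa,\varepsilon\in(0,1)$ with $s:=(\kappa+2\varepsilon)/(1-\varepsilon)<1$, and integers $K\ge4/\varepsilon$ and $p\ge1$. For a sample size $N$, define:

- $\Xi_N$, the set of signed coordinate vectors of $\mathbb R^{KN}$;
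- $\mathcal Z_N$, the set of $z\in\mathbb Z^{KN}$ with $\|z\|_1\le N$, $\|z\|_1\equiv N\pmod2$, and at least $(1-\varepsilon)N$ coordinates equal to $\pm1$;
- $t_N$, the least integer $t\ge\kappa N$ with $t\equiv N\pmod 2$.

**Lemma 11.** *The sum of $N$ independent uniform elements of $\Xi_N$ lies in $\mathcal Z_N$ with probability tending to one. Moreover, for large $N$ the following hold.*

(i) *There are $b_1,\dots,b_T\in\{\pm1\}^{KN}$, with $T=\lceil N^3e^{NI(s)}\rceil$, such that every $z\in\mathcal Z_N$ satisfies $\langle b_j,z\rangle=t_N$ for some $j$.*

(ii) *There is a $p\times KN$ matrix $\Gamma$ with entries in $\{0,\dots,R-1\}$, where $R=\lceil2^{(2K+5)N/p}\rceil$, that is injective on $\mathcal Z_N\cup\{0\}$.*

*Proof.* Each draw repeats an earlier coordinate with conditional probability at most $1/K\le\varepsilon/4$. With probability tending to one there are at most $\varepsilon N/2$ repeats, and then at least $(1-\varepsilon)N$ coordinates are drawn exactly once. This proves the first assertion.

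For the rest, note that

$$|\mathcal Z_N\cup\{0\}|\le2^N\binom{KN+N}{N}\le2^{(K+2)N}.$$

(i) Fix $z\in\mathcal Z_N$, and let $N_*$ be the number of its coordinates equal to $\pm1$. Choose $b$ uniformly and condition on its entries in the other coordinates. Their contribution $u$ to $\langle b,z\rangle$ satisfies $|u|\le\varepsilon N$ and $u\equiv N-N_*\pmod2$. Hence $t_N-u\equiv N_*\pmod 2$ and

$$|t_N-u|\le(\kappa+2\varepsilon)N\le sN_*.$$

By (5), $\langle b,z\rangle=t_N$ with probability at least $e^{-NI(s)}/(N+1)$. So $T$ independent choices all fail with probability at most $e^{-N^3/(N+1)}$. A union bound over $z$ proves (i).

(ii) Choose the entries independently and uniformly. Two given distinct vectors have the same image with probability at most $R^{-p}$. There are at most $2^{(2K+4)N}<R^p$ pairs. ∎

**Theorem 12.** *Let $n\ge2$, let $\gamma,L>0$ satisfy $\gamma L>1$, and let*

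$$c>\frac1n\,I\Big(\frac1{\gamma L}\Big).$$

*Let $\mathbb N'\subset\mathbb N$ be infinite. There are $m$, an SGE satisfying Assumption 2, and $N_1<N_2<\cdots$ in $\mathbb N'$ such that:*

(a) *$\gamma_P\le\gamma$, $S(P)=\{0\}$, and $\mathbb E_P[F(\cdot,\xi)]\equiv0$;*

(b) *$F$ is bounded and continuous, and each $F(\cdot,\xi)$ is $L$-Lipschitz and everywhere differentiable;*

(c) *almost surely, $S_{\exp(-cN_k)}(P_{N_k})=\emptyset$ for all large $k$.*

*Proof.* Rescaling $F$ and $\mathcal G$, and decreasing $c$ slightly, reduces the claim to $\gamma=1$. In the construction, the first $p$ components of the sample mean encode the sample. The multifunction $\mathcal G^{-1}$ reads this code and points to a bump on which (9) excludes all solutions.

*Step 1: parameters.* Choose $\lambda>1$ and $\varepsilon>0$ so that, with $\kappa=\lambda/L$, we have $s<1$ and $I(s)<nc$. Fix $K\ge4/\varepsilon$, and then $p$ with

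$$\frac{I(s)}n+\frac{(2K+5)\log2}{p}<c. \tag{10}$$

Put $m=p+n$, $\sigma=(1-1/\lambda)/4$, and $\Lambda=10+8L$.

We choose $N_k\in\mathbb N'$ recursively, with $N_0=1$ and $N_k\ge3N_{k-1}$. Let $b_{kj}$, $T_k$, $\Gamma_k$, $R_k$ be given by Lemma 11 for $N=N_k$. Set

$$\mu_0=1,\qquad\mu_k=\frac{\mu_{k-1}}{4pR_kN_k},\qquad h_k=\frac{\mu_k}{N_k}.$$

For a constant $c_0=c_0(n,\sigma,\Lambda)>0$ and $r_k:=c_0h_kT_k^{-1/n}$, the shell

$$\{x\in\mathbb R^n:\sigma h_k/16<\|x\|\le\sigma h_k/8\}$$

contains $T_k$ disjoint balls $\mathcal B(x_{kj},\Lambda r_k)$. Shells with different indices are disjoint. Once the earlier levels are fixed,

$$-\log(\sigma r_k)=\log R_k+n^{-1}\log T_k+O(\log N_k).$$

By (10), we can take $N_k$ so large that

$$\sigma r_k>e^{-cN_k}. \tag{11}$$

*Step 2: the code.* Let $\xi=(\xi_k)_{k\ge1}$ have independent components, with $\xi_k$ uniform on $\Xi_{N_k}$. The product space can be identified with a Cantor set in $\mathbb R$. Define

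$$\phi(\xi):=\sum_{k\ge1}\mu_k\Gamma_k\xi_k\in\mathbb R^p.$$

The $l$th term has norm at most $\mu_{l-1}/(4N_l)$, so the terms with $l>k$ have total norm at most $h_k/8$.

For a sample $\xi^1,\dots,\xi^{N_k}$, put $Z_k=\sum_i\xi^i_k$, and let $U_k$ be the sample mean of the terms with $l<k$. Then

$$\|\mathbb E_{P_{N_k}}[\phi]-(U_k+h_k\Gamma_kZ_k)\|\le h_k/8,\qquad U_k\in(\mu_{k-1}/N_k)\mathbb Z^p. \tag{12}$$

The vector $U_k$ is a mean of bounded, centered, independent vectors whose law is fixed by the earlier levels. We can therefore also take $N_k$ so large that the event

$$E_k:=\{Z_k\in\mathcal Z_{N_k},\ \|U_k\|\le h_{k-1}/8\}$$

has probability at least $1-2^{-k}$.

Let $\mathcal W_k$ consist of the points

$$w=U+h_k\Gamma_kz,\qquad U\in(\mu_{k-1}/N_k)\mathbb Z^p,\quad z\in\mathcal Z_{N_k},$$

with $\|w\|\le h_{k-1}/4$. We have

$$\|h_k\Gamma_kz\|\le\frac{\mu_{k-1}}{4N_k}\le\frac{h_{k-1}}{12}. \tag{13}$$

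Thus $U$ is the point of its lattice nearest to $w$. By Lemma 11(ii), $w$ determines $z$, and $w\ne0$. Choose $j(w)$ with $\langle b_{k,j(w)},z\rangle=t_{N_k}$.

Since $\mathcal W_k\subset h_k\mathbb Z^p\setminus\{0\}$, the balls $\mathcal B(w,h_k/4)$, $w\in\mathcal W_k$, are disjoint and lie in

$$\{u:3h_k/4\le\|u\|\le h_{k-1}/2\}.$$

They are therefore disjoint across all levels, and none contains $0$.

*Step 3: the equation.* For $w\in\mathcal W_k$, take an $(8/h_k)$-Lipschitz function $\chi_w:\mathbb R^p\to[0,1]$ that equals $1$ on $\mathcal B(w,h_k/8)$ and is supported in $\mathcal B(w,h_k/4)$. For $u$ in the latter ball and $v\in\mathbb R^n$, define

$$\Sigma(u,v):=v/\lambda+\chi_w(u)\big(x_{k,j(w)}+\sigma r_kA(v/r_k)\big).$$

For all other $u$, put $\Sigma(u,v)=\{v/\lambda\}$.

By Lemma 10, $\Sigma$ is $(1/\lambda+3\sigma)$-Lipschitz in $v$. The set in parentheses lies in $\mathcal B(0,\sigma h_k/8)$, and the cutoffs have disjoint balls as supports. So $\Sigma$ is $\sigma$-Lipschitz in $u$. Hence $\Sigma$ is $1$-Lipschitz with nonempty compact values, and $\Sigma(0)=\{0\}$.

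Put $\mathcal G:=\Sigma^{-1}$, $\mathcal X:=\mathcal B(0,1)$, and $F(x,\xi):=-(\phi(\xi),V(x,\xi))$, where

$$V(x,\xi):=\sum_k\sum_{j\le T_k}\frac{\lambda N_k}{t_{N_k}}\,\langle b_{kj},\xi_k\rangle\,r_k\,\psi\Big(\frac{x-x_{kj}}{r_k}\Big).$$

The summands are supported in disjoint balls, $|\langle b_{kj},\xi_k\rangle|=1$, and $\lambda N_k/t_{N_k}\le L$. Thus $V(\cdot,\xi)$ is $L$-Lipschitz. It is smooth away from $0$, and it is differentiable at $0$ because $r_k/h_k\to0$.

Both series converge uniformly, and $\mathbb E_P[F]=0$ by symmetry. This proves (a) and (b).

*Step 4: the residual.* Suppose that $E_k$ occurs. Write $\bar\phi$ and $\bar V(x)$ for the sample means at size $N_k$. By (12) and (13), the point $w=U_k+h_k\Gamma_kZ_k$ belongs to $\mathcal W_k$, and $\chi_w(\bar\phi)=1$.

Put $x_*=x_{k,j(w)}$. Since $\Sigma$ is $1$-Lipschitz, every $x$ satisfies

$$d(0,\Psi_{P_{N_k}}(x))\ge d\big(x,\ x_*+\bar V(x)/\lambda+\sigma r_kA(\bar V(x)/r_k)\big). \tag{14}$$

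First let $x=x_*+r_ky$ with $\|y\|\le\Lambda$. The choice of $j(w)$ gives $\bar V(x)=\lambda r_k\psi(y)$. By (9), the right side of (14) is at least $\sigma r_k$.

Now let $\|x-x_*\|>\Lambda r_k$. Either $\bar V(x)=0$, or $x$ lies in another bump, of some level $l$. In the second case,

$$\|\bar V(x)\|\le4Lr_l,\qquad\|x-x_*\|\ge(\Lambda-10)r_l=8Lr_l.$$

In both cases $\|\bar V(x)\|\le\|x-x_*\|/2$. The right side of (14) is then at least $(\Lambda/2-\sigma)r_k\ge\sigma r_k$.

By (11), every residual exceeds $e^{-cN_k}$ on $E_k$. The Borel–Cantelli lemma proves (c). ∎

**Corollary 13.** *Let $n\ge2$, and let $\eta_N\to0$ be positive. Estimate (8) holds for every SGE in $n$ unknowns, with any $m$, that satisfies Assumption 2 and has an integrable Lipschitz modulus if and only if $N^{-1}\log\eta_N\to0$.*

*Proof.* Sufficiency is Theorem 8(ii). If the condition fails, then $\eta_N\le e^{-cN}$ on an infinite set $\mathbb N'$ for some $c>0$. Apply Theorem 12 with $\gamma=1$ and $L>1$ so large that $I(1/L)<nc$. ∎

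**Theorem 14.** *Let $0<\alpha<1$ and*

$$\eta_N=\frac19\Big(\frac{\log N}{4N}\Big)^{1/(2-2\alpha)}.$$

*There is an SGE with $n=m=2$, satisfying Assumption 2 and (7), for which almost surely*

$$\limsup_{N\to\infty}\frac{\mathbb H(S_{\eta_N}(P_N),S(P))}{\mathcal D(P_N,P)+\eta_N}=\infty.$$

*Proof.* Put

$$r_k=9\eta_{N_k},\qquad\rho_k=N_k^{-1/4},\qquad J_k=\lceil N_k^{1/4}\rceil.$$

Take an increasing sequence $N_k\ge16^k$ so large that $r_k\le N_k^{-1/2}\le\rho_k/20$ and the annulus $\{2^{-k}<\|x\|\le2^{1-k}\}$ contains $J_k$ disjoint discs $\mathcal B(x_{kj},\rho_k)$. With independent fair signs $\xi_{kj}$, define

$$F(x,\xi)=-\sum_{k,j}\xi_{kj}\,r_k^\alpha\,\psi\Big(\frac{x-x_{kj}}{r_k}\Big),$$

$$\Sigma(v)=\{v\}\cup\bigcup_{k,j}\big(x_{kj}+v+r_kA(v/r_k)\big).$$

Then $\mathbb E_P[F]=0$, and (7) holds with $L=16$. The multifunction $\Sigma$ is compact-valued and $4$-Lipschitz. Hence Assumption 2 holds for $\mathcal G=\Sigma^{-1}$ and $\mathcal X=\mathcal B(0,2)$.

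Let $\bar\xi_{kj}$ denote sample means, so that $\mathcal D(P_N,P)\le4\sup_{k,j}r_k^\alpha|\bar\xi_{kj}|$. For an even integer $\nu\ge\max\{8,1/\alpha\}$, Khinchin's inequality gives

$$\mathbb E[\mathcal D(P_N,P)^\nu]\le CN^{-\nu/2}\sum_kJ_kr_k=O(N^{-\nu/2}).$$

By Markov's inequality and the Borel–Cantelli lemma, $\mathcal D(P_N,P)\le N^{-1/3}$ eventually, almost surely.

Now take $N=N_k$, so that $r_k^{1-\alpha}=\sqrt{\log N/(4N)}$, and put $\tau_j=\bar\xi_{kj}/r_k^{1-\alpha}$. There are of order $\sqrt{N\log N}$ attainable values of $\tau_j$ in $[31/32,1]$. By the de Moivre–Laplace local theorem, each has probability at least a constant times $N^{-5/8}$. Thus, for large $k$, some $j\le J_k$ has $\tau_j\in[31/32,1]$, except on an event of probability at most $\exp(-N_k^{1/8})$.

Fix such a $j$, and let $x=x_{kj}+r_ky\in\mathcal B(x_{kj},\rho_k/2)$. Then

$$v:=-\mathbb E_{P_N}[F(x,\xi)]=\tau_jr_k\psi(y),\qquad\|v-r_k\psi(y)\|\le r_k/8.$$

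By Lemma 10 with $\lambda=\sigma=1$, the distance from $x$ to the piece of $\Sigma(v)$ indexed by $(k,j)$ is at least $r_k-4r_k/8=r_k/2$. All other pieces are at distance at least $\rho_k/2-4r_k\ge r_k$. The residual at $x$ is therefore at least $r_k/8>\eta_N$.

So $S_{\eta_N}(P_N)$ misses $\mathcal B(x_{kj},\rho_k/2)$, whereas $S(P)$ contains the circle of radius $r_k$ about $x_{kj}$. Almost surely, for large $k$, the Hausdorff distance is at least $N_k^{-1/4}/4$ and the denominator is at most $2N_k^{-1/3}$. ∎

## 4. Application to Stochastic Conic Programming

Consider the problem

$$\min_{x\in C}\ \mathbb E_P[f(x,\xi)]\quad\text{subject to}\quad\mathbb E_P[G(x,\xi)]\in\mathcal K,$$

where $C$ is closed and convex, and $\mathcal K$ is a closed convex cone with polar $\mathcal K^-$. Its stationarity system is an SGE in $z=(x,\lambda)$, with

$$F(z,\xi)=\begin{pmatrix}\nabla_xf(x,\xi)+\mathcal J_xG(x,\xi)^T\lambda\\-G(x,\xi)\end{pmatrix},\qquad\mathcal G=\mathcal N_{C\times\mathcal K^-}.$$

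Here $\mathcal J_x$ denotes the Jacobian and $\mathcal N$ the normal cone.

**Corollary 15.** *Suppose that $\nabla_xf$ and $\mathcal J_xG$ are Lipschitz in $x$ on bounded sets, with square-integrable moduli. Suppose that $f$, $G$, and these derivatives are square integrable at one point. Let Assumption 2(b) hold on a compact convex set $\mathcal X$ of primal-dual pairs. Then, for $\eta_N=e^{-\sqrt N}$, estimate (8) holds for every $\widehat L>\gamma_P$, and*

$$\mathbb H(S_{\eta_N}(P_N),S(P))=O_p(N^{-1/2}).$$

*Proof.* The mapping $F$ is square integrable at each point and is Lipschitz on $\mathcal X$ with a square-integrable modulus. Apply Theorem 8(ii) and Remark 9. ∎

Unlike [1, Theorem 13(ii)], this corollary requires no second derivatives, convexity of $G$, or semidefiniteness. It concerns approximate stationary pairs in $\mathcal X$.

## 5. Conclusion

Under metric regularity, convexity of the inverse can be replaced by a tolerance in the Hausdorff estimate of [1]. For the SAA with Lipschitz integrands and $n\ge2$, the critical exponent, uniformly over $m$, is $I(1/(\gamma L))/n$. For Hölder integrands we obtained the optimal worst-case order.

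We have not decided the critical value of $c$ itself, or the best exponent for a fixed $m$. Our lower bounds use specially constructed multifunctions $\mathcal G$, so they do not show that a tolerance is necessary for normal cone mappings.
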